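# Constant-Step Distributed Splitting Solves Almost Every Tame Difference of Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers $n$ agents on a directed graph that minimize the average of private functions $f_i-g_i$. Each $f_i$ is weakly convex and may encode constraints, each $g_i$ is convex, and none is assumed smooth. We analyze a constant-step splitting method that uses one proximal step per function and one averaging step per iteration. For level-bounded problems with semialgebraic or, more generally, tame data and a standard domain condition, we prove that smoothness can be replaced by genericity. For almost every linear perturbation of the objective and common shift of the $g_i$, and from any starting point, every sufficiently small step gives convergence to an exact stationary point. In particular, consensus ADMM with a large fixed penalty converges on almost every linear perturbation of such a weakly convex problem. Convergence is linear under generic independent shifts, and piecewise linear-quadratic $f_i$ need no perturbation. A semialgebraic example shows that the perturbation cannot be dropped in general.

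*Keywords:* Distributed optimization, difference-of-convex (DC) programming, ADMM, nonsmooth optimization, o-minimal structures, directed graphs.

## I. Introduction

Agents with private costs and constraints often have to agree on one decision. Khatana and Salapaka [1] posed this task as

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big),\tag{1}$$

with nonsmooth weakly convex $f_i$ and nonsmooth convex $g_i$. They sought a method that reaches a stationary point using a constant step, local proximal steps and averaging over a directed graph.

Following [2], their algorithm replaces every function by its Moreau envelope with parameter $\mu$. This is exact for one agent but biased for several. For $f_1=x^2/2$, $f_2=-x$ and $g_i=0$, the iterates and the averaged proximal points tend to $1+\mu$, while the only stationary point is $1$. Thus Lemma 2 and the stationarity claim in Theorem 3 of [1] do not hold as stated.

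Multipliers remove this bias and lead to the alternating direction method of multipliers (ADMM). Its global nonconvex theory with a fixed penalty requires a Lipschitz differentiable block [3]–[6] or, for sums, smoothness of all terms but one [7]. Other guarantees use vanishing steps [8], a penalty that grows with the horizon [9], a start near a suitably regular solution [10], or a modified method with polyhedral constraints [11]. Without local initialization, fully split ADMM can cycle on a nonconvex constraint set [12]. For tame nonsmooth functions, the constant-step analysis in [13] reaches a neighborhood of the stationary set.

Convergence of a damped ADMM for general weakly convex sums is stated in [14]. However, its Lemma 2 fails for $f_{1,2}=(x\pm1)^2$: from a zero start the edge variables stay at zero while the multipliers move.

This article analyzes an algorithm that we call `DDC-Splitting`. The contributions are as follows.

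**i)** For tame data, it converges with a constant step to an exact stationary point of almost every perturbed problem. No smooth term, local initialization or uniqueness of multipliers is needed. To our knowledge this is new even for $g_i=0$, where the algorithm is consensus ADMM.

**ii)** Its residual falls below $\varepsilon$ within $O(1/\varepsilon^2)$ iterations, the order sought in [1], and decays geometrically under generic independent shifts. The $O(1/\varepsilon^2)$ bound needs no perturbation when each $f_i$ is smooth plus convex piecewise linear-quadratic. The constants depend on the instance.

**iii)** A restart rule finds a suitable step after finitely many halvings. On one explicit unperturbed problem, every small step admits a nonconvergent orbit.

The iteration is Davis–Yin splitting [15] applied to the primal-dual DC formulation used in [16]. The contribution is its analysis. Genericity through Sard's theorem follows [17]. Verdier stratifications were used for subgradient methods in [18], [19], and our use of finitely many critical values is in the spirit of [13].

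Section II presents the method, Section III proves convergence, Section IV treats two examples, and Section V concludes.

### A. Definitions and Notations

**Definition 1** (Weakly Convex Function). A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex.

For a proper, lower semicontinuous (lsc), $\rho$-weakly convex $\phi$, the inclusion $u\in\partial\phi(x)$ is equivalent to

$$\phi(z)\ge\phi(x)+\langle u,z-x\rangle-\tfrac\rho2\|z-x\|^2\quad\text{for all }z.\tag{2}$$

Hence, for $u\in\partial\phi(x)$ and $u'\in\partial\phi(x')$,

$$\langle u-u',x-x'\rangle\ge-\rho\|x-x'\|^2.\tag{3}$$

If $\mu\rho<1$, then $\operatorname{prox}_{\mu\phi}(w)$ is the unique $x$ with $(w-x)/\mu\in\partial\phi(x)$. This map is $(1-\mu\rho)^{-1}$-Lipschitz.

**Definition 2** (Level-bounded Function). A function is level-bounded if all its sublevel sets are bounded.

**Definition 3** (Tame Function). A set or function is tame if it is definable in an o-minimal structure on the real field [20], fixed throughout. Examples are semialgebraic functions and functions built from them with $\exp$ and $\log$. Conjugates, subdifferentials and proximal maps of tame functions are tame.

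**Definition 4** (PLQ Function). A function is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

For $\mathbf x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, we write $\bar x=\frac1n\sum_ix_i$ and use the inner product $\langle\mathbf x,\mathbf u\rangle=\frac1n\sum_i\langle x_i,u_i\rangle$. A vector $y\in\mathbb R^p$ is identified with $(y,\dots,y)$. A null set is a set of Lebesgue measure zero.

## II. Proposed Methodology

**Assumption 1.**

1. Each $f_i:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, lsc and $\rho$-weakly convex. Each $g_i:\mathbb R^p\to\mathbb R$ is convex.
2. All $f_i$ and $g_i$ are tame.
3. The relative interiors of the sets $\operatorname{dom}f_i$ have a common point.

The last item is automatic for finite-valued $f_i$. Put $f=\frac1n\sum_if_i$ and $g=\frac1n\sum_ig_i$. As in [1], a point $x$ is *stationary* if $0\in\partial f(x)-\partial g(x)$. It is *$\varepsilon$-stationary* if

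$$b\in\partial f(x)-\partial g(x+a)\quad\text{for some }\|a\|,\|b\|\le\varepsilon.\tag{4}$$

Thus the $\varepsilon$-stationary points are exactly the stationary points of the problems with data $f_i-\langle b,\cdot\rangle$ and $g_i(\cdot+a)$, where $\|a\|,\|b\|\le\varepsilon$. These are the perturbations in our main result.

### A. Approach Roadmap and Supporting Results

The proof first shows that a small step reduces the analysis to a bounded number of time intervals on which the residual is small. On those intervals we prove two estimates: primal motion bounds dual motion, and dual motion bounds primal motion with a gain that vanishes with the step. Together they make the residual square-summable.

**Lemma 1** (Known results).

1. [20] A tame set-valued map with nonempty values has a tame selection. A tame map on $\mathbb R^m$ is $C^1$ outside a closed null set. A tame subset of $\mathbb R^m$ of dimension less than $m$ has null closure.
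2. [21, Cor. 9] A tame lsc function has finitely many critical values.
3. (Verdier stratification [22].) Given finitely many tame subsets of $\mathbb R^m$, there is a finite partition of $\mathbb R^m$ into tame $C^1$ manifolds, called strata, such that each given set is a union of strata and the following holds. If $M\ne M'$ are strata and $q^*\in M\cap\operatorname{cl}M'$, then there is $C$ such that, for $q\in M$ and $q'\in M'$ near $q^*$,
$$\operatorname{dist}(\tau,T_{q'}M')\le C\|\tau\|\,\|q-q'\|\quad\text{for all }\tau\in T_qM.\tag{5}$$
4. [23] If the graph of a set-valued map $T$ is a finite union of polyhedra, there is $C$ such that, for small $c$, each point of $T(c)$ is within $C\|c\|$ of $T(0)$. The subdifferential of a convex PLQ function has such a graph [24, Prop. 12.30].
5. (Sard.) Let $\Theta:\mathbb R^m\to\mathbb R^m$ be Lipschitz, and $C^1$ on an open set $O$ with null complement. For almost every value, all preimages lie in $O$ and have an invertible Jacobian.

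The next lemma takes the place of [1, Lemma 2]. Generically, averaging subgradients taken at different points causes an error that is linear in the disagreement.

**Lemma 2** (Generic sum rule). Let $\phi_1,\dots,\phi_n$ be proper, lsc, convex and tame, with a common relative interior point of their domains. Let $P$ be the proximal map of $\frac1n\sum_i\phi_i$ with parameter one. There are a closed null set $N\subset\mathbb R^p$ and a map $\boldsymbol\omega:\mathbb R^p\to(\mathbb R^p)^n$ such that:

1. $\omega_i(w)\in\partial\phi_i(P(w))$ and $\bar\omega(w)=w-P(w)$. Both $P$ and $\boldsymbol\omega$ are $C^1$ outside $N$.
2. For each $w^*\notin N$ there are $C,\delta>0$ such that
$$\|P(\bar x+\bar u)-\bar x\|\le C\|\mathbf x-\bar x\|\tag{6}$$
whenever $u_i\in\partial\phi_i(x_i)$ for all $i$, $\|\mathbf x-\bar x\|\le\delta$ and $\|\bar x+\bar u-w^*\|\le\delta$.

*Proof.* Item 1 follows from the convex sum rule [25, Thm. 23.8] and Lemma 1.1.

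For item 2, let $S$ be the span of the convex set $\mathcal A=\{\mathbf x-\bar x:x_i\in\operatorname{dom}\phi_i\}$. Linear maps preserve relative interiors, so $\mathcal A$ contains an open ball $B$ of $S$ centered at zero. On $B\times\mathbb R^p$ define

$$E(\mathbf c,w)=\min_x\Big\{\frac1n\sum_i\phi_i(x+c_i)+\frac12\|x-w\|^2\Big\},$$

with minimizer $P(\mathbf c,w)$. In the setting of (6), $\bar x=P(\mathbf x-\bar x,\bar x+\bar u)$. It therefore suffices to prove

$$\|P(\mathbf c,w)-P(0,w)\|\le C\|\mathbf c\|\quad\text{near }(0,w^*).\tag{7}$$

We may assume $S\neq\{0\}$. The function $E$ is tame, finite and convex, hence locally Lipschitz. Its partial gradient $\nabla_wE=w-P(\mathbf c,w)$ is jointly continuous [25, Thm. 25.7].

Apply Lemma 1.3 to the graph $\Gamma$ of $E$ and to its part $\Gamma_0$ over $\mathbf c=0$. Add to $N$ the closures of the projections of the strata in $\Gamma_0$ of dimension less than $p$. For $w^*\notin N$, the point $q^*\in\Gamma_0$ over $w^*$ lies in a $p$-dimensional stratum $M$, which is open in the $C^1$ manifold $\Gamma_0$.

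Let $E$ be differentiable at a point $(\mathbf c,w)$ near $(0,w^*)$, with $\mathbf c\ne0$. Let $q\in M$ and $q'\in\Gamma$ lie over $(0,w)$ and $(\mathbf c,w)$, so that $\|q-q'\|\le C\|\mathbf c\|$. There are finitely many strata, so the stratum $M'\subset\Gamma$ containing $q'$ has $q^*$ in its closure. Its tangent space at $q'$ is orthogonal to the bounded vector $(\nabla E(\mathbf c,w),-1)$.

For a unit vector $\xi$, apply (5) to $\tau=(0,\xi,\langle\nabla_wE(0,w),\xi\rangle)\in T_qM$. This gives

$$|\langle\nabla_wE(\mathbf c,w)-\nabla_wE(0,w),\xi\rangle|\le C\|\mathbf c\|.$$

So (7) holds on a dense subset of a neighborhood, and by continuity on all of it. ∎

### B. The `DDC-Splitting` Algorithm

Agent $i$ stores a multiplier $\lambda_i$ and a subgradient estimate $v_i$ for $g_i$.

> **Algorithm 1:** `DDC-Splitting`
>
> **Input:** a step $\mu>0$ with $\mu\rho<1$.
>
> **Initialize:** $y^0$, $\mathbf v^0$, and $\boldsymbol\lambda^0$ with $\bar\lambda^0=0$.
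>
> **Repeat for** $k=1,2,\dots$, at all agents in parallel:
>
> 1. $x_i^k=\operatorname{prox}_{\mu f_i}\big(y^{k-1}+\mu\lambda_i^{k-1}+\mu\bar v^{k-1}\big)$.
> 2. $z_i^k=\operatorname{prox}_{\mu^{-1}g_i}\big(y^{k-1}+\mu^{-1}v_i^{k-1}\big)$ and $v_i^k=v_i^{k-1}+\mu(y^{k-1}-z_i^k)$.
> 3. Compute $y^k=\bar x^k$ and $\bar v^k$ by consensus.
> 4. $\lambda_i^k=\lambda_i^{k-1}-(x_i^k-y^k)/\mu$.

For $g_i=0$ and $\mathbf v^0=0$, this is consensus ADMM with penalty $1/\mu$. Its residual $r_k$ is defined by

$$r_k^2=\mu^{-2}\|\mathbf x^k-y^{k-1}\|^2+\|\mathbf z^k-y^{k-1}\|^2.$$

By (9) below, $r_k$ controls both disagreement and the stationarity error.

### C. Finite-time Consensus Protocol

**Assumption 2.** The directed graph is strongly connected, and the averages in Algorithm 1 are computed exactly.

The finite-time ratio consensus protocol of [26] does this with column-stochastic weights. Flooding also suffices when the agents have identifiers.

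## III. Convergence Analysis for `DDC-Splitting`

For $X=(\mathbf x,\mathbf v)$, let $\Pi X=(\bar x,\mathbf v)$ be the orthogonal projection onto $\mathcal Y=\{X:x_1=\dots=x_n\}$, and let $\Pi^\perp=I-\Pi$. With $g_i^*$ the convex conjugate, define

$$\Psi(X)=\frac1n\sum_i\big(f_i(x_i)+g_i^*(v_i)\big),\qquad h(X)=-\langle\bar x,\bar v\rangle,\qquad\Phi=\Psi+h.$$

The function $\Psi$ is $\rho$-weakly convex. The inclusion $U=(\mathbf u,\mathbf z)\in\partial\Psi(X)$ means that $u_i\in\partial f_i(x_i)$ and $v_i\in\partial g_i(z_i)$ for all $i$. Also $h=h\circ\Pi$, and $\nabla h(X)=-(\bar v,\bar x)\in\mathcal Y$ is linear with norm one. Put

$$\mathcal R(X,U)=\Pi^\perp X+\Pi U+\nabla h(X)=(\mathbf x-\bar x,0)+(\bar u-\bar v,\ \mathbf z-\bar x).$$

Call $(X,U)$ a *KKT pair* if $U\in\partial\Psi(X)$ and $\mathcal R(X,U)=0$. Then $\bar x$ is stationary for (1).

Let $X_k=(\mathbf x^k,\mathbf v^k)$, $Y_k=(y^k,\mathbf v^k)$ and $\lambda_k=(\boldsymbol\lambda^k,0)$. Steps 1 and 2 read

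$$X_k=\operatorname{prox}_{\mu\Psi}\big(Y_{k-1}+\mu\lambda_{k-1}-\mu\nabla h(Y_{k-1})\big).$$

Define the primal motion $d_k=(Y_{k-1}-Y_k)/\mu\in\mathcal Y$ and the dual motion $e_k=\lambda_{k-1}-\lambda_k\in\mathcal Y^\perp$. Then $r_k^2=\|d_k\|^2+\|e_k\|^2$ and

$$X_k=Y_k+\mu e_k,\qquad U_k=(\mathbf u^k,\mathbf z^k):=d_k+\lambda_k-\nabla h(Y_{k-1})\in\partial\Psi(X_k).\tag{8}$$

Set $\kappa=2\rho+3$ and $\gamma=1/(4\kappa)$, and assume $\mu\le1/(40\kappa)$ throughout. By (8),

$$\|\mathcal R(X_k,U_k)\|\le\mu\|e_k\|+(1+\mu)\|d_k\|\le2r_k.\tag{9}$$

Write $\Delta d_k=d_{k+1}-d_k$, $\Delta e_k=e_{k+1}-e_k$ and $s_k^2=\|\Delta d_k\|^2+\|\Delta e_k\|^2$. For $\ell\in\mathcal Y^\perp$, let

$$G_k=\Phi(X_k)+\mu\langle\lambda_k,e_k\rangle,\qquad V_k^\ell=G_k-2\mu\langle\ell,e_k\rangle+\gamma r_k^2.$$

**Lemma 3** (One-step inequalities). For $k\ge1$,

$$r_{k+1}^2+\tfrac12s_k^2\le r_k^2+\kappa\mu\|d_{k+1}\|^2,\tag{10}$$

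$$G_{k+1}-G_k\le-\mu r_{k+1}^2+\mu\langle\lambda_k+\lambda_{k+1},\Delta e_k\rangle+\tfrac\kappa4\mu^2(r_{k+1}^2+s_k^2),\tag{11}$$

$$V_{k+1}^\ell-V_k^\ell\le-\tfrac\mu2r_{k+1}^2+32\kappa\mu^2\|\lambda_{k+1}-\ell\|^2.\tag{12}$$

In particular, $r_{k+1}^2\le r_k^2/(1-\kappa\mu)\le2r_k^2$.

*Proof.* By (8),

$$X_{k+1}-X_k=\mu(\Delta e_k-d_{k+1}),\qquad U_{k+1}-U_k=\Delta d_k-e_{k+1}+\mu\nabla h(d_k).\tag{13}$$

Substituting in (3) gives

$$\langle\Delta d_k,d_{k+1}\rangle+\langle\Delta e_k,e_{k+1}\rangle\le\mu\|d_k\|\|d_{k+1}\|+\rho\mu\big(\|d_{k+1}\|^2+\|\Delta e_k\|^2\big).$$

The left side equals $\frac12(r_{k+1}^2-r_k^2+s_k^2)$. The right side is at most $\frac12\kappa\mu(\|d_{k+1}\|^2+s_k^2)$. This proves (10).

By (2) at $X_{k+1}$ and the expansion of $h$ at $Y_k$,

$$\Phi(X_{k+1})-\Phi(X_k)\le-\mu\|d_{k+1}\|^2+\mu\langle\lambda_{k+1},\Delta e_k\rangle+\tfrac{\rho+1}2\mu^2\big(\|d_{k+1}\|^2+\|\Delta e_k\|^2\big).$$

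Adding $\mu$ times the identity $\langle\lambda_{k+1},e_{k+1}\rangle-\langle\lambda_k,e_k\rangle=-\|e_{k+1}\|^2+\langle\lambda_k,\Delta e_k\rangle$ gives (11).

Finally, since $\lambda_k=\lambda_{k+1}+e_{k+1}$, Young's inequality gives

$$\mu\langle\lambda_k+\lambda_{k+1}-2\ell,\Delta e_k\rangle\le\tfrac\gamma4s_k^2+32\kappa\mu^2\|\lambda_{k+1}-\ell\|^2+8\kappa\mu^2r_{k+1}^2.$$

Combining this with (11) and $\gamma$ times (10) yields (12). ∎

Let $S$ be the span of $\Pi^\perp\operatorname{dom}\Psi$. All $e_k$ lie in $S$. The component of $\lambda_0$ orthogonal to $S$ stays constant and is orthogonal to $\operatorname{dom}\Psi$, so it does not affect $X_k$. We discard it and assume $\lambda_k\in S$.

**Lemma 4** (Compactness).

1. There is $\epsilon_0>0$ such that, for $X$ in a bounded set, the conditions $U\in\partial\Psi(X)$, $\Pi^\perp U\in S$ and $\|\Pi^\perp X\|\le\epsilon_0$ imply $\|\Pi^\perp U\|\le C(1+\|\Pi U\|)$.
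2. On bounded subsets of the graph of $\partial\Psi$, as $\mathcal R(X,U)\to0$, the triple $(X,U,\Phi(X))$ uniformly approaches the set of such triples for KKT pairs. The function $\Phi$ takes finitely many values at KKT pairs, which we call critical values.
3. If $F$ is level-bounded, so is the restriction of $\Phi$ to $\mathcal Y$.

*Proof.* 1. By Assumption 1.3, $\Pi^\perp\operatorname{dom}\Psi$ is a neighborhood of zero in $S$. So there are $\epsilon_0>0$ and finitely many $Z_j\in\operatorname{dom}\Psi$ with $\max_j\langle\lambda,Z_j\rangle\ge2\epsilon_0\|\lambda\|$ on $S$. Since $\Psi$ is bounded below on bounded sets, (2) gives $\langle U,Z_j-X\rangle\le C$. Hence $\epsilon_0\|\Pi^\perp U\|\le C+C\|\Pi U\|$.

2\. By (2) and lower semicontinuity, the graph of $\partial\Psi$ is closed and $\Psi$ is continuous along it. Compactness gives the first claim. KKT pairs give critical points of $\Phi|_{\mathcal Y}$, so Lemma 1.2 gives the second.

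3\. We have $\Phi(y,\mathbf v)\ge F(y)$ and $g_i^*(v)-\langle y,v\rangle\ge\|v\|-\max_{\|z-y\|\le1}g_i(z)$. ∎

From now on $F$ is level-bounded and $\|Y_0\|,\|\lambda_0\|\le R$. The letter $C$ denotes constants that depend on the data and on $R$, but not on $\mu$ or $k$. Put $K=\lceil1/\mu\rceil$ and $k_0=5K$.

**Lemma 5** (Initial phase). For small $\mu$, we have $\|X_k\|\le C$ for $k\le k_0$ and $\sum_{k\le k_0}r_k^2\le C/\mu^2$. Moreover, $r_{k_0}$, $\|U_{k_0}\|$ and $V^0_{k_0}$ are at most $C$.

*Proof.* Fix $Z\in\mathcal Y\cap\operatorname{ri}\operatorname{dom}\Psi$ and put $Q_k=1+\|Y_k-Z\|^2+\mu^2\|\lambda_k\|^2$. Since $\partial\Psi(Z)\ne\emptyset$, Lipschitz continuity of the proximal map gives $\|X_k-Z\|^2\le CQ_{k-1}$. Then (2) gives $\Psi(X_k)\ge-CQ_{k-1}$. By (8) and (2),

$$Q_{k-1}-Q_k=\mu^2r_k^2+2\mu\langle d_k+\lambda_k,X_k-Z\rangle\ge\mu^2r_k^2+2\mu\Psi(X_k)-C\mu Q_{k-1}.$$

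Thus $Q_k\le(1+C\mu)Q_{k-1}$, so $Q_k$ and $X_k$ are bounded for $k\le5K$. Summing gives

$$\sum_{k\le5K}\big(\mu^2r_k^2+\mu|\Psi(X_k)|\big)\le C.\tag{14}$$

By Lemma 3, $r_k\le Cr_l$ for $l\le k\le5K$. Therefore $r_k^2\le C/\mu$ on $[K,5K]$.

We improve this bound twice. Suppose $r_k^2\le M$ on $[jK,5K]$, where $j\in\{1,3\}$ and $1\le M\le C/\mu$. On this interval Lemma 4.1 gives $\|\lambda_k\|\le C\sqrt M$, and (10) gives $\sum_{k=jK}^{5K-1}s_k^2\le CM$. Hence $|\mu\langle\lambda_k,e_k\rangle|\le C$ and $G_k\ge-C$.

By (14), some $k\in[jK,(j+1)K]$ has $G_k\le C$. Sum (11) from that index and use Cauchy–Schwarz:

$$\mu\sum_{l=k+1}^{(j+2)K}r_l^2\le C(1+\sqrt\mu\,M).$$

The sum has at least $K$ terms, so $r_l^2\le C(1+\sqrt\mu M)$ on $[(j+2)K,5K]$. Taking $(j,M)=(1,C/\mu)$ and then $(3,C/\sqrt\mu)$ gives $r_{k_0}\le C$. Lemma 4.1 then bounds $U_{k_0}$, and (2) bounds $\Psi(X_{k_0})$. ∎

**Lemma 6** (Global phase). Let $m$ be the number of critical values. For each $\delta>0$ and all sufficiently small $\mu$, the following hold with $C$ independent of $\delta$.

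1. The quantities $\|X_k\|$, $\|U_k\|$, $r_k$ and $|V_k^0|$ are at most $C$ for $k\ge k_0$.
2. There are at most $m$ intervals of indices on which $r_k\le\delta$, such that the remaining indices $k\ge k_0$ satisfy $\sum r_k^2\le C/\mu$.

*Proof.* Write $V_k=V_k^0$. Choose, in order and independently of $\mu$:

- $\beta\ge V_{k_0}$ exceeding every critical value by at least one;
- $R_1\ge\|Y_{k_0}\|$ such that $Y\in\mathcal Y$ and $\Phi(Y)\le\beta+1$ imply $\|Y\|<R_1$;
- $R_2\ge r_{k_0}$ such that $\gamma R_2^2\ge\beta+1-\inf_{\|X\|\le R_1+1}\Phi(X)$.

We show by induction that $V_k\le\beta$, $\|Y_k\|\le R_1$ and $r_k\le R_2$. Assume this at $k-1$. Then $r_k\le2R_2$ and $\|X_k-Y_{k-1}\|=\mu r_k\le1$, so Lemma 4.1 bounds $\lambda_k$ and $U_k$. By (12),

$$V_k\le V_{k-1}-\tfrac\mu2r_k^2+C_1\mu^2\tag{15}$$

for a constant $C_1$ determined by $R_1$ and $R_2$.

Call $k>k_0$ *slow* if $r_k^2\le4C_1\mu$. If $k$ is not slow, then $V_k\le V_{k-1}-\frac\mu4r_k^2$. If $k$ is slow, then (9) and Lemma 4.2 put $V_k$ within any prescribed $\theta\in(0,1)$ of a critical value, once $\mu$ is small. In both cases $V_k\le\beta$.

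It follows that $\Phi(X_k)+\gamma r_k^2\le\beta+1$, so $r_k\le R_2$. Since $\|\Pi^\perp X_k\|\le\mu R_2$, lower semicontinuity and compactness give $\|Y_k\|<R_1$ for all $\mu$ below a threshold independent of $k$. This proves item 1.

For item 2, take $3\theta$ smaller than all gaps between critical values, and take $C_1\mu^2\le\theta$. Label each slow index by its nearby critical value. Consecutive slow indices $j<k$ satisfy

$$V_k\le V_j-\frac\mu4\sum_{j<l<k}r_l^2+\theta.$$

So the labels never increase. If the two labels agree, then $\mu\sum_{j<l<k}r_l^2\le12\theta$, and (10) gives $r_l^2\le4C_1\mu+12\kappa\theta$ on $[j,k]$. This is at most $\delta^2$ for small $\theta$ and $\mu$.

For each label, take the smallest interval, possibly infinite, containing its slow indices. The remaining indices form at most $m+1$ intervals without slow indices. On each of these, $\mu\sum r_k^2\le C$ because $V_k$ is bounded. ∎

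The term $C_1\mu^2$ in (15) still allows persistent oscillation. The next lemma excludes it.

**Lemma 7** (Small gain). Let $I$ be an interval of indices $k\ge k_0$. Suppose each $k\in I$ has a *companion* $\hat Y_k\in\mathcal Y$, $\hat U_k\in\partial\Psi(\hat Y_k)$ with

$$\|\hat Y_k-Y_k\|+\|\Pi(\hat U_k-U_k)\|\le C\mu\|e_k\|.\tag{16}$$

Suppose also that one of the following holds throughout $I$:

- (a) $\|\Pi^\perp\hat U_k-\ell\|\le C(\|d_k\|+\mu\|e_k\|)$ for a fixed $\ell\in\mathcal Y^\perp$ with $\|\ell\|\le C$;
- (b) $\|\Pi^\perp\hat U_k-\lambda_k\|\le C\mu\|e_k\|$.

Then $\sum_{k\in I}r_k^2\le C/\mu$ for small $\mu$.

*Proof.* It suffices to treat finite $I$, with constants independent of $I$.

*Primal estimate.* Put $\zeta_k=\hat Y_k-Y_k$. The vector $\Pi\hat U_k+\nabla h(\hat Y_k)$ is a subgradient at $\hat Y_k$ of the $(\rho+1)$-weakly convex function $\Phi|_{\mathcal Y}$. It is within $C\mu r_k$ of $d_k$. Also $\hat Y_{k+1}-\hat Y_k=-\mu d_{k+1}+\zeta_{k+1}-\zeta_k$ has norm at most $C\mu r_k$. Thus (2) shows that $\Phi(\hat Y_k)$ is bounded and that

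$$\Phi(\hat Y_{k+1})-\Phi(\hat Y_k)\le-\mu\|d_{k+1}\|^2+\langle d_{k+1},\zeta_{k+1}-\zeta_k\rangle+C\mu^2r_k^2.$$

Define the bounded sequence $A_k=\Phi(\hat Y_k)-\langle d_k,\zeta_k\rangle+\gamma r_k^2$. By (10) and Young's inequality,

$$\begin{aligned}A_{k+1}-A_k&\le-\tfrac34\mu\|d_{k+1}\|^2-\langle\Delta d_k,\zeta_k\rangle-\tfrac\gamma2s_k^2+C\mu^2r_k^2\\&\le-\tfrac34\mu\|d_{k+1}\|^2+C\mu^2r_k^2.\end{aligned}$$

Summing gives

$$\sum_I\|d_k\|^2\le C/\mu+C\mu\sum_Ir_k^2.\tag{17}$$

*Dual estimate.* We claim that

$$\sum_I\|e_k\|^2\le C+C\sum_I\|d_k\|^2.\tag{18}$$

Under (a), apply (3) to $(X_k,U_k)$ and its companion. By (16), $\langle\lambda_k-\Pi^\perp\hat U_k,e_k\rangle\ge-C\mu\|e_k\|^2$. Hence, for small $\mu$,

$$\|\lambda_{k-1}-\ell\|^2-\|\lambda_k-\ell\|^2=\|e_k\|^2+2\langle\lambda_k-\ell,e_k\rangle\ge\tfrac12\|e_k\|^2-C\|d_k\|^2,$$

which sums to (18).

Under (b), apply (3) to $(X_{k+1},U_{k+1})$ and the companion of $k$. Here $X_{k+1}-\hat Y_k=\mu e_{k+1}-\mu d_{k+1}-\zeta_k$. By (13), $U_{k+1}-\hat U_k$ is within $C\mu r_k$ of $\Delta d_k-e_{k+1}$. Therefore

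$$\|e_{k+1}\|^2\le Cs_kr_k+C\mu r_k^2\le\tfrac14r_k^2+Cs_k^2.$$

Summing and using (10) gives $\sum_I\|e_k\|^2\le C+\frac12\sum_Ir_k^2$, which implies (18).

Together, (17) and (18) give $\sum_Ir_k^2\le C/\mu+C\mu\sum_Ir_k^2$. Taking $C\mu\le\frac12$ completes the proof. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Apply Algorithm 1 to one of the following problems, and suppose that its objective is level-bounded.

- **(A)** The data are $f_i-\langle b,\cdot\rangle$ and $g_i(\cdot+a)$, with $(a,b)$ outside a null subset of $\mathbb R^{2p}$.
- **(B)** The data are $f_i(\cdot+c_i)-\langle b,\cdot\rangle$ and $g_i(\cdot+a_i)$, with $(\mathbf a,b,\mathbf c)$ outside a null subset of the parameter space $\{\bar c=0\}$, and the shifted domains satisfy Assumption 1.3.
- **(C)** The data are unperturbed, and each $f_i$ is the sum of a function with Lipschitz gradient and a convex PLQ function.

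The null sets depend only on the original data. For every $R$ there are $\mu_0,C>0$ such that, for all $\mu\in(0,\mu_0]$ and all starts with $\|Y_0\|,\|\lambda_0\|\le R$, the iterates are bounded and

$$\sum_{k\ge k_0}r_k^2\le C/\mu.\tag{19}$$

Thus $r_k\le\varepsilon$ for some $k\le k_0+C/(\mu\varepsilon^2)$, and every limit point of $y^k$ is stationary for the problem being solved.

In cases (A) and (B), the sequences $y^k$, $x_i^k$ and $z_i^k$ all converge to one stationary point. In case (B), they converge at a geometric rate, as does $r_k$.

*Proof.* By Lemma 6, (19) follows once we find $\delta>0$, independent of $\mu$, such that $\sum_Ir_k^2\le C/\mu$ on every interval $I$ where $r_k\le\delta$. Stationarity of limit points then follows from (9) and Lemma 4.2.

On such an interval, $(X_k,U_k)$ is as close as desired to a KKT pair when $\delta$ is small. By (13), consecutive pairs are within $C\delta$ of each other.

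*Case (A).* Apply Lemma 2 to the functions $f_i+\frac\rho2\|\cdot\|^2$, obtaining $P_f,N_f,\boldsymbol\omega$. Apply it to the $g_i$, obtaining $P_g,N_g$. Define

$$\Theta(w,w')=\big(P_g(w')-P_f(w),\ \ w-(\rho+1)P_f(w)-w'+P_g(w')\big).$$

This map is Lipschitz, and it is $C^1$ on $O=N_f^c\times N_g^c$. Perturbing the data replaces $\Theta$ by $\Theta(w+b,w'+a)-(a,b)$ and translates $O$ accordingly. By Lemma 1.5, for almost every $(a,b)$, all zeros of the perturbed map lie in the perturbed $O$ and have invertible Jacobian.

Fix such $(a,b)$, and let all symbols refer to the perturbed data. The zeros of $\Theta$ form a closed discrete set, so each bounded set contains finitely many.

The linear map $(X,U)\mapsto(\bar u+(\rho+1)\bar x,\ \bar z+\bar v)$ sends KKT pairs to zeros of $\Theta$. Let $(w_k,w_k')$ be the image of $(X_k,U_k)$. For small $\delta$, it stays near a single zero $(w^*,w'^*)$ throughout $I$. By (6) and (8),

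$$\|P_f(w_k)-y^k\|\le C\mu\|e_k\|,\qquad\|P_g(w_k')-\bar z^k\|\le C\|d_k\|.\tag{20}$$

Invertibility of the Jacobian, followed by (9) and (20), gives

$$\|w_k-w^*\|\le C\|\Theta(w_k,w_k')\|\le C(\|d_k\|+\mu\|e_k\|).\tag{21}$$

Take

$$\hat Y_k=(P_f(w_k),\mathbf v^k),\qquad\hat U_k=(\boldsymbol\omega(w_k)-\rho P_f(w_k),\ \mathbf z^k).$$

Then $\hat U_k\in\partial\Psi(\hat Y_k)$ and $\Pi(\hat U_k-U_k)=-(\rho+1)(\hat Y_k-Y_k)$. So (20) gives (16). Since $\boldsymbol\omega$ is $C^1$ near $w^*$, (21) gives condition (a) with $\ell=(\boldsymbol\omega(w^*)-\bar\omega(w^*),0)$. Lemma 7 proves (19).

Now $r_k\to0$, so all large $k$ lie in one such interval. By (20) and (21), $y^k\to P_f(w^*)$. By the definition of $r_k$, the sequences $x_i^k$ and $z_i^k$ have the same limit.

*Case (B).* The map $(X,U)\mapsto W=U+(\rho+1)X$ is a bijection from the graph of $\partial\Psi$ onto the whole space. Its inverse is Lipschitz and tame, because $X$ is the proximal point of $\Psi+\frac\rho2\|\cdot\|^2$ at $W$. Let $\Xi(W)=\mathcal R(X,U)$.

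Put $c=(\mathbf c,0)\in\mathcal Y^\perp$ and $B=(b,\mathbf a)\in\mathcal Y$. The perturbation replaces $\Psi$ by $\Psi(\cdot+c)-\langle B,\cdot\rangle$. It therefore replaces $\Xi$ by

$$\Xi\big(\cdot+B+(\rho+1)c\big)-(B+c).$$

By Lemmas 1.1 and 1.5, for almost every $B+c$ this map is $C^1$ with invertible Jacobian near each of its zeros.

Use the perturbed data from here on. As in case (A), the pairs $(X_k,U_k)$ stay near one KKT pair $(X^*,U^*)$ throughout $I$. By (9),

$$\|X_k-X^*\|+\|U_k-U^*\|\le Cr_k.\tag{22}$$

Let $\ell=\Pi^\perp U^*$ and $D_k=V_k^\ell-\Phi(X^*)$. Since $\ell=U^*+\nabla h(X^*)\in\partial\Phi(X^*)$, we can write

$$D_k=\big[\Phi(X_k)-\Phi(X^*)-\langle\ell,X_k-X^*\rangle\big]+\mu\langle\lambda_k-\ell,e_k\rangle+\gamma r_k^2.$$

Applying (2) to $\Phi$ at $X_k$ and at $X^*$, and using (22), gives $|D_k|\le Cr_k^2$. For small $\mu$, (12) and (22) give

$$D_{k+1}\le D_k-\tfrac\mu4r_{k+1}^2.$$

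Summing over $I$ proves (19). For all large $k$, the sequence $D_k$ then decreases to zero, with $(1+\mu/C)D_{k+1}\le D_k$ and $r_{k+1}^2\le4D_k/\mu$. Together with (22), this proves geometric convergence.

*Case (C).* Write $f_i=q_i+\psi_i$, with $\nabla q_i$ Lipschitz and $\psi_i$ convex PLQ. Apply Lemma 1.4 to

$$T(\mathbf c)=\{(y,\mathbf t):t_i\in\partial\psi_i(y+c_i)\text{ for all }i\}.$$

With $t_i^k=u_i^k-\nabla q_i(x_i^k)$, we have $(y^k,\mathbf t^k)\in T(\mathbf x^k-y^k)$. Also $\|\mathbf x^k-y^k\|=\mu\|e_k\|\le C\mu$. So some $(\hat y,\hat{\mathbf t})\in T(0)$ lies within $C\mu\|e_k\|$ of $(y^k,\mathbf t^k)$.

The companion $\hat Y_k=(\hat y,\mathbf v^k)$, $\hat U_k=((\hat t_i+\nabla q_i(\hat y))_i,\mathbf z^k)$ satisfies (16) and (b). Lemma 7 completes the proof. ∎

By (4), if $(a,b)$ is drawn uniformly from a ball of radius $\varepsilon$, the limit in case (A) is an $\varepsilon$-stationary point of the original problem. Level-boundedness survives small perturbations if, for example, $\operatorname{dom}f$ is bounded, or $g$ is Lipschitz and $F$ grows at least linearly.

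**Corollary 1** (ADMM). Let Assumption 1 hold with $g_i=0$. For almost every $b$ such that $f-\langle b,\cdot\rangle$ is level-bounded, and every bounded set of starts, consensus ADMM on this problem converges to a stationary point for all sufficiently large fixed penalties.

*Proof.* The problem in case (A) does not depend on $a$. Apply Fubini's theorem. ∎

The threshold $\mu_0$ need not be known. Both tests in the next rule require only averages of local scalars.

**Corollary 2** (Step selection). Start with any $\mu\le1/(40\kappa)$. Whenever $\|Y_k\|>1/\mu$ or $\sum_{j\le k}r_j^2>\mu^{-3}$, halve $\mu$ and restart from the initial state. In each case of Theorem 1, finitely many restarts occur. In the last run $\sum r_k^2<\infty$, and all limit points of $y^k$ are stationary. In cases (A) and (B), $y^k$ converges.

*Proof.* By Lemmas 5 and 6 and (19), neither test is triggered when $\mu$ is small. In the last run $Y_k$ is bounded and $\sum r_k^2<\infty$. By Lemma 4, the pairs $(X_k,U_k)$ are bounded and their limit points are KKT pairs. In cases (A) and (B), these give finitely many limit points of $y^k$. Since $\|y^k-y^{k-1}\|\to0$, there is only one. ∎

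## IV. Illustrative Examples

### A. Sparse Least Squares

The simulations in [1] use

$$f_i(x)=\tfrac12\|A_ix-b_i\|^2+\tau\|x\|_1,\qquad g_i(x)=\tau\|x\|_2,\qquad\tau>0.$$

Suppose no column vanishes in all the $A_i$. The difference $\|x\|_1-\|x\|_2$ is zero only when $x$ has at most one nonzero entry. Hence the positively homogeneous function $\frac1n\sum_i\|A_ix\|+\tau(\|x\|_1-\|x\|_2)$ is positive away from zero. It bounds $F$ below up to an additive constant, so $F$ is level-bounded. Case (C) therefore applies with no perturbation.

### B. The Perturbation Cannot Be Dropped

Identify $\mathbb R^4$ with $\mathbb C^2$. Take two agents with $g_\pm=0$ and

$$f_\pm(\xi,\eta)=\big|\eta\pm\tfrac12\xi^2\big|-\tfrac14|\xi|^2.$$

These functions are semialgebraic. Each is a maximum of quadratics with Hessian at least $-\frac32I$, so it is weakly convex. Moreover,

$$F\ge\tfrac12\max\{|\eta|,|\xi|^2/2\},\qquad F(t\xi,t^2\eta)=t^2F(\xi,\eta)\quad(t>0).$$

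So $F$ is level-bounded, and by (2) the origin is its only stationary point.

**Proposition 1.** For every sufficiently small $\mu$, Algorithm 1 has an orbit on this problem with $\|Y_0\|,\|\lambda_0\|\le1$ along which $\|y^k\|$ is a positive constant.

*Proof.* In this proof a bar denotes complex conjugation. Choose $\theta\in(0,\pi/2)$ with $1-\cos\theta=3\mu^2/(8-4\mu)$. Then $\ell=\frac12+(e^{-\mathrm i\theta}-1)/\mu$ has modulus one. Put $\sigma=2\mu\sqrt{\cos\theta}$ and

$$t=\tfrac12\sigma^2\bar\ell-\mu(1-e^{-2\mathrm i\theta}).$$

The imaginary part of $t$ is zero, and $t=\mu^2+O(\mu^3)>0$. With $\xi_k=\sigma e^{\mathrm ik\theta}$ and $\ell_k=\ell e^{2\mathrm ik\theta}$, define $\mathbf v^k=0$ and

$$y^k=(\xi_k,0),\qquad\lambda_\pm^k=(0,\pm\ell_k),\qquad x_\pm^k=\big(\xi_k,\ \pm\mu(\ell_{k-1}-\ell_k)\big).$$

Steps 3 and 4 hold by construction, and Step 2 keeps $\mathbf v^k=0$. At $x_\pm^k$, the expression $\eta\pm\frac12\xi^2$ equals $\pm t\ell_k$. Hence

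$$\nabla f_\pm(x_\pm^k)=\big(\ell_k\bar\xi_k-\tfrac12\xi_k,\ \pm\ell_k\big)=\big((\xi_{k-1}-\xi_k)/\mu,\ \pm\ell_k\big).$$

Thus $x_\pm^k+\mu\nabla f_\pm(x_\pm^k)=y^{k-1}+\mu\lambda_\pm^{k-1}$, which is Step 1. Finally, $\|y^k\|=\sigma>0$. ∎

So no choice of a large penalty makes ADMM converge from all bounded starts on this instance. By Corollary 1, almost every small linear perturbation restores convergence for large penalties.

## V. Conclusion

A constant step, one proximal step per function and one averaging step per iteration suffice for almost every level-bounded tame distributed DC problem satisfying the domain condition, even when all terms are nonsmooth. The proof combines a generic Lipschitz sum rule with a small-gain estimate between primal and dual motion. Proposition 1 shows that exceptional problems exist.

The constants are not explicit, so (19) is not a worst-case bound over the problem class. The analysis also assumes exact averages and guarantees stationarity rather than local minimality. Approximate consensus and avoidance of saddle points remain to be treated.
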